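\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Simultaneous Non-Exchangeability in Dimension \textit{d}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far a $d$-copula can be, in the supremum norm, from all of its non-trivially permuted versions at once. For one suitably chosen permutation the maximal distance is $\frac{d-1}{d+1}$, by a theorem of \citet{HS14}. We show that the maximal simultaneous distance is $\frac14+(\log d)^{-4+o(1)}$ as $d\to\infty$. For all large $d$ we construct a copula which every permutation other than the identity moves by at least $\frac14+\frac1{20}(\log d)^{-4}$, and we prove that the second term is optimal up to a power of $\log\log d$. The limit is still $\frac14$ if only the permutations of one fixed non-trivial cycle type are considered.
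\end{abstract}
\maketitle

\section{Introduction}
A $d$-copula $C$ is the distribution function of a random vector $\bm U=(U_1,\dots,U_d)$ whose components are uniform on $[0,1]$. Many common models, the Archimedean ones for instance, are invariant under all permutations of the components. Others, such as nested Archimedean copulas, are invariant under permutations within certain groups of components. This paper is concerned with the opposite extreme: how far can a copula be from having any such symmetry?

Let $d\ge2$ and $[d]:=\{1,\dots,d\}$. For $\pi\in S_d$ we write $\bm u_\pi:=(u_{\pi(1)},\dots,u_{\pi(d)})$ and $C_\pi(\bm u):=C(\bm u_\pi)$. The supremum norm is denoted by $\|\cdot\|_\infty$, and $\log$ is the natural logarithm.

\citet{KM06} and \citet{N07} found that the largest value of $\|C-C_\pi\|_\infty$ in dimension two is $\frac13$. \citet{HS14} proved that in general
\begin{equation}\label{HS}
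\max_C\ \max_{\pi\in S_d}\|C-C_\pi\|_\infty=\frac{d-1}{d+1},
\end{equation}
and they determined the points at which this value can occur. However, \eqref{HS} needs only one good permutation, and a copula attaining it may have exact symmetries. The extremal $4$-copula in their Example~A.1, for instance, does not change when its last two arguments are swapped. To see how much of \eqref{HS} survives when the same copula has to work for every permutation, we replace the inner maximum by a minimum.

\begin{definition}
The \emph{simultaneous non-exchangeability} of a $d$-copula $C$ is
\[
\alpha(C):=\min_{\pi\in S_d\setminus\{\mathrm{id}\}}\|C-C_\pi\|_\infty .
\]
Its maximum over the compact set of all $d$-copulas is denoted by $\alpha_d$.
\end{definition}

Thus $\alpha(C)$ is the smallest distance between two of the $d!$ relabellings of $C$. Clearly $\alpha_2=\frac13$. Lemma~3.1 of \citet{HS14} and the upper Fr\'echet--Hoeffding bound show that a transposition moves a copula by at most $\frac12$, so $\alpha_d\le\frac12$. It is not evident that $\alpha_d$ stays away from zero. We will find its limit and the exponent of the second-order term.

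Other work on non-exchangeability treats measures of it and their extremes in dimension two \citep{DKSU10,GT22,KKMO26}, and tests in arbitrary dimension \citep{HS17}. A minimum over permutations appears in \citet[Corollary~3.3]{KST26}, but for the distance from independence in another metric. We know of no earlier study of $\alpha_d$. The closest precedent is the work of \citet{ER63} on how asymmetric a graph can be. There, as here, the upper bound comes from swapping two similar elements.

\section{Main Result}

\begin{theorem}\label{main}
There is a $d_0$ such that the following holds for all $d\ge d_0$.
\begin{enumerate}
\item[(a)] For every $d$-copula $C$ there is a transposition $\tau$ with
\[
\|C-C_\tau\|_\infty\le\frac14+\frac{3(\log\log d)^{64}}{(\log d)^4}.
\]
\item[(b)] There is a $d$-copula $C^*$ such that
\[
\|C^*-C^*_\pi\|_\infty\ge\frac14+\frac1{20(\log d)^4}\qquad\text{for every }\pi\in S_d\setminus\{\mathrm{id}\}.
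\]
The same copula satisfies $\|C^*-C^*_\pi\|_\infty\ge1-4d^{-1/6}$ for all but at most $e^{-d}\,d!$ permutations.
\end{enumerate}
In particular, $\alpha_d=\frac14+(\log d)^{-4+o(1)}$ as $d\to\infty$.
\end{theorem}

\noindent\textbf{Remarks:}

\noindent i) In high dimension, one copula can therefore come close to the value in \eqref{HS} for almost all permutations. For all permutations other than the identity, it can reach about a quarter of that value and no more.

\noindent ii) The problem turns out to be one about bivariate margins. For $\bm U\sim C$ put
\[
\gamma(C):=\min_{i\ne j}\ \max_{a\in[0,1]}\PP(U_i\le a<U_j),\qquad \gamma_d:=\max_C\gamma(C).
\]
We will show that $\gamma_d-4d^{-1/18}\le\alpha_d\le\gamma_d$ for large $d$. Independent components give $\gamma(C)=\frac14$. The excess over $\frac14$ decays slowly because the threshold $a$ may depend on the pair.

\noindent iii) The two second-order terms differ by a power of $\log\log d$, and we do not know whether such a factor is needed. We have not tried to reduce the exponent $64$ or the very large $d_0$ that the proof gives.

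\medskip
The theorem can also be read as a bound on the dimension.

\begin{corollary}
For small $\delta>0$ let $d(\delta)$ be the largest $d$ with $\alpha_d\ge\frac14+\delta$. Then $\log d(\delta)=\delta^{-1/4+o(1)}$ as $\delta\to0$.
\end{corollary}
\begin{proof}
By (a) the number $d(\delta)$ is finite, and by (b) it is at least $\lfloor\exp((20\delta)^{-1/4})\rfloor$. Using (a) again, we get $\log d(\delta)\le(3/\delta)^{1/4}(\log\log d(\delta))^{16}$.
\end{proof}

\section{Proof of the main result}
We first prove the upper bound and then construct $C^*$. Both parts go through $\gamma_d$.

\begin{lemma}\label{transp}
Let $\bm U\sim C$ and let $\tau$ be the transposition of $i$ and $j$. Then
\[
\|C-C_\tau\|_\infty\le\max_{a\in[0,1]}\PP(U_i\le a<U_j).
\]
In particular, $\alpha_d\le\gamma_d$.
\end{lemma}
\begin{proof}
Since $U_i$ and $U_j$ have the same law, $\PP(U_i\le a<U_j)=\PP(U_j\le a<U_i)$. So we may assume $a:=u_i\le u_j$. If $\bm U\le\bm u$ holds componentwise and $\bm U\le\bm u_\tau$ fails, then $U_i\le a<U_j$. If $\bm U\le\bm u_\tau$ holds and $\bm U\le\bm u$ fails, then $U_j\le a<U_i$. This bounds $C(\bm u)-C(\bm u_\tau)$ from both sides.
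\end{proof}

\subsection*{The upper bound}
Let $\theta>0$ be a sufficiently small absolute constant, and let $R$ be an integer which is sufficiently large in terms of $\theta$. Constants in $O(\cdot)$ are absolute, while those in $O_\theta(\cdot)$ may depend on $\theta$. Put
\[
\eps:=R^{-4},\qquad L:=\log R,\qquad \G:=\{0,\eps,2\eps,\dots,1\}.
\]
We work in the real Hilbert space $H$ of square integrable functions on the probability space $(\Omega,\PP)$ carrying $\bm U$. Its norm is $\|\cdot\|$, whereas $|f|$, $f^+$ and $f^-$ are taken pointwise. The vectors $v_i(a):=\mathbf 1\{U_i\le a\}-\frac12$ are nondecreasing in $a$ and satisfy
\begin{equation}\label{gram}
\ip{v_i(a)}{v_j(a)}=\tfrac14-\PP(U_i\le a<U_j).
\end{equation}
We need one pair $i\ne j$ for which this is at least $-\eps$ at every $a\in\G$.

The plan is to pass to a subset of the indices on which the vectors are well behaved. Up to powers of $L$, controlling one threshold with relative accuracy $\lambda$ lowers the logarithm of the number of indices by $\lambda^{-2}$. We control about $R$ thresholds with constant accuracy and a single threshold with accuracy about $R^{-1/2}$. Monotonicity in $a$ then takes care of all the others. The total loss is about $R=\eps^{-1/4}$, which is the origin of the exponent~$4$.

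For a family $x=(x_i)$ in $H$ and a nonempty finite set $S$ of indices, let $\bar x(S):=|S|^{-1}\sum_{i\in S}x_i$.

\begin{definition}
A family $(x_i)_{i\in T}$ in the unit ball of $H$ is \emph{$(q,\lambda)$-stable on $T$ with centre $m$} if $\|m\|\le1$ and
\[
\|\bar x(S)-m\|^2\le\lambda^2(\eps+\|m\|^2)\quad\text{for all }S\subseteq T\text{ with }|S|\ge e^{-q}|T|.
\]
\end{definition}

Such a family is $(q-q',\lambda)$-stable, with the same centre, on every subset of size at least $e^{-q'}|T|$, where $0\le q'\le q$. Moreover, for each fixed $f\in H$,
\begin{equation}\label{linear}
|\ip{x_i-m}{f}|\le\lambda(\eps+\|m\|^2)^{1/2}\|f\|\quad\text{for all but at most }2e^{-q}|T|\text{ indices }i\in T.
\end{equation}
Otherwise, the violating indices of one sign would form a set $S$ contradicting the definition.

\begin{lemma}\label{stabilize}
Let $q\ge L$, let $x^1,\dots,x^k$ be families in the unit ball of $H$ indexed by a nonempty finite set $T$, and let $\lambda_1,\dots,\lambda_k\in[\eps,1]$. There is a nonempty $T'\subseteq T$ on which each $x^l$ is $(q,\lambda_l)$-stable and for which
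\[
\log\frac{|T|}{|T'|}=O\Bigl(qL\sum_{l=1}^k\lambda_l^{-2}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $m_l(T)$ be the point of least norm in the convex hull of $\{x^l_i:i\in T\}$. Its norm cannot decrease when $T$ is replaced by a subset. Suppose that $x=x^l$ is not $(q,\lambda)$-stable on $T$ with centre $m=m_l(T)$, where $\lambda=\lambda_l$, and let $S$ be a set showing this. Put $g:=\|\bar x(S)\|$. Minimality of $m$ gives $\ip{\bar x(S)-m}{m}\ge0$, so
\[
\eps+g^2\ge\eps+\|m\|^2+\|\bar x(S)-m\|^2>(1+\lambda^2)(\eps+\|m\|^2).
\]
Let $\eta:=\lambda^2\eps/4$. The numbers $\ip{x_i}{\bar x(S)/g}$, $i\in S$, are at most $1$ and have mean $g$. Hence they are at least $g-\eta$ on a set $S'$ with $|S'|\ge\eta|S|/2$. Every point in the convex hull of $\{x_i:i\in S'\}$ has squared norm at least $g^2-2\eta$, and therefore
\[
\eps+\|m_l(S')\|^2\ge(1+\lambda^2/2)(\eps+\|m\|^2).
\]
Replace $T$ by $S'$ and repeat. A step lowers $\log|T|$ by at most $q+\log(2/\eta)=O(q)$. Since $\eps+\|m_l\|^2$ stays in $[\eps,2]$, the family $x^l$ causes $O(L\lambda_l^{-2})$ steps.
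\end{proof}

In what follows, $\Pr$ and $\E$ refer to independent uniform indices $i,j\in T$. We will use the identity
\begin{equation}\label{tensor}
\E\ip{x_i}{x_j}^k=\bigl\|\E\, x_i^{\otimes k}\bigr\|^2\ge0 .
\end{equation}
The next lemma is a variant of the sifting and positivity arguments of \citet{KM23}; compare Theorem~2.8 of \citet{KLM24}. Our centre need not be a constant function, so we give a proof.

\begin{lemma}\label{sift}
Let $(x_i)$ be $(L^8,\theta)$-stable on $T$ with centre $m$. Suppose that all $x_i$, or all $-x_i$, are indicator functions. Then, with $B:=\eps+\|m\|^2$,
\[
\Pr\bigl(|\ip{x_i-m}{x_j-m}|>40\theta B\bigr)\le e^{-L^4}.
\]
\end{lemma}
\begin{proof}
We may assume that the $x_i$ are indicators. Put $h_p:=\E\ip{x_i}{x_j}^p$ and $A:=\|m\|^2+3\theta B$, so that $\theta\eps\le A\le2B$. By stability, $\|\bar x(S)\|^2\le A$ whenever $|S|\ge e^{-L^8}|T|$. For $\omega\in\Omega^p$ let
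\[
S_\omega:=\{i\in T:x_i(\omega_1)=\dots=x_i(\omega_p)=1\},\qquad \nu_\omega:=|S_\omega|/|T|.
\]
Then $h_p=\int\nu_\omega^2\,d\PP^{\otimes p}$ and, with empty sets contributing zero,
\[
h_{p+1}=\int\nu_\omega^2\,\|\bar x(S_\omega)\|^2\,d\PP^{\otimes p}\le Ah_p+e^{-2L^8}.
\]
For $p:=\lceil L^6\rceil$ this yields $h_p\le A^p\bigl(1+p(\theta\eps)^{-p}e^{-2L^8}\bigr)\le2A^p$. By Markov's inequality, $\ip{x_i}{x_j}\le A+\theta B$ except with probability $2(1+\theta/2)^{-p}$. Together with \eqref{linear} for $f=m$, this shows that
\[
K:=\ip{x_i-m}{x_j-m}=\ip{x_i}{x_j}-\|m\|^2-\ip{x_i-m}{m}-\ip{x_j-m}{m}\le6\theta B
\]
except with probability $e^{-\theta L^6/4}$. Let $k\in[L^4,L^4+2]$ be odd. We have $|K|\le4$, and $\E K^k\ge0$ by \eqref{tensor}. Hence
\[
\E|K|^k\le2\,\E(K^+)^k\le2(6\theta B)^k+2\cdot4^ke^{-\theta L^6/4}\le(12\theta B)^k,
\]
where we used $(4/(\theta B))^k\le e^{O_\theta(L^5)}$. Another application of Markov's inequality finishes the proof.
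\end{proof}

We now choose the indices and the thresholds. Write $\bar v(S,a)$ for the mean of $v_i(a)$ over $i\in S$.

\begin{lemma}\label{structure}
Let $\log d\ge RL^{16}$. There are a set $T\subseteq[d]$ with $|T|\ge e^{L^4}$, a set $\Gamma\subseteq\G$, a point $b\in\Gamma$ and a number $\rho\ge\eps$ such that, with $z_i(a):=v_i(a)-v_i(b)$, the following holds.
\begin{enumerate}
\item[(i)] The family $(v_i(b))$ is $(L^8,\theta/\sqrt R)$-stable on $T$ with a centre $m$ satisfying $\|m\|^2\le8\rho$.
\item[(ii)] For each $t\in\Gamma$ the family $(z_i(t))$ is $(L^8,\theta)$-stable on $T$ with some centre $m_t$.
\item[(iii)] $\eps+\|\bar v(T,a)\|^2\ge\rho$ for all $a\in\G$.
\item[(iv)] For each $a\in\G$ there is a point $t=t(a)\in\Gamma$ in the closed interval between $b$ and $a$ such that, for all $i\in T$,
\[
|a-t|\le\frac{\sqrt\eps+|t-b|}{R},\qquad
\ip{|v_i(a)-v_i(t)|}{|m|}\le\theta\bigl(\rho+\ip{|z_i(t)|}{|m|}\bigr).
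\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_0:=0$ and let $s_{k+1}$ be the smallest multiple of $\eps$ exceeding $s_k+(\sqrt\eps+s_k)/R$. For $b\in\G$ let $\Gamma_b$ consist of the points $b\pm s_k$ in $[0,1]$. As $\sqrt\eps+s_k$ grows by a factor of at least $1+1/R$ in each step, $|\Gamma_b|=O(RL)$. Our set $\Gamma$ will contain $\Gamma_b$, and $t(a)$ will be the point of $\Gamma$ between $b$ and $a$ that is closest to $a$. This ensures the first inequality in (iv).

We find $b$ by bisection. For a nonempty $T\subseteq[d]$ put
\[
\psi^\pm_T(a):=\eps+\min_{\emptyset\ne S\subseteq T}\|\bar v(S,a)^\pm\|^2,\qquad
I_T(\rho):=\bigl\{a\in\G:\max\{\psi_T^+(a),\psi_T^-(a)\}<\rho\bigr\}.
\]
The function $\psi^+_T$ is nondecreasing in $a$ and $\psi_T^-$ is nonincreasing. Neither decreases when $T$ shrinks. Let $\rho(T)$ be the largest $\rho\in\{\eps,2\eps,4\eps,\dots\}$ with $I_T(\rho)=\emptyset$. It exists and is at most $\eps+\frac14$.

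Starting from $T=[d]$, repeat the following round. Put $\rho:=\rho(T)$ and let $b$ be a median element of the nonempty set $I_T(2\rho)$. Apply Lemma~\ref{stabilize} with $q=L^{11}$ to the family $(v_i(b))$, with $\lambda=\theta/\sqrt R$, and to the families $(z_i(t))$ for $t\in\Gamma_b$, with $\lambda=\theta$. Replace $T$ by the resulting subset and let $m$ be the centre of $(v_i(b))$. If $\|m\|^2\le8\rho$, stop.

Otherwise, suppose first that $\|m^+\|^2\ge\|m\|^2/2$, and put $f:=m^+/\|m^+\|$. Then $\ip mf\ge\|m\|/\sqrt2$. Since $\|m\|^2>8\eps$, inequality \eqref{linear} shows that at least half of the indices satisfy $\ip{v_i(b)}f\ge\|m\|/2$. Keep only these. As $f\ge0$, we now have $\psi^+_T(b)\ge\|m\|^2/4>2\rho$, so $I_T(2\rho)$ contains no point $a\ge b$. If instead $\|m^-\|^2\ge\|m\|^2/2$, the choice $f=-m^-/\|m^-\|$ removes all points $a\le b$ in the same way. This ends the round.

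A round that does not stop at least halves $|I_T(2\rho)|$. Thus $\rho(T)$ at least doubles within $O(L)$ rounds, and the process stops after $O(L^2)$ rounds. Each round lowers $\log|T|$ by $O_\theta(RL^{13})$. From now on $b$, $\rho$ and $m$ are those of the last round. Since $I_T(\rho)=\emptyset$, property (iii) holds for $T$ and for all its nonempty subsets.

It remains to arrange the second inequality in (iv). The functions
\[
\ell_i(a):=\bigl\lfloor\log_{1+\theta}\bigl(\rho+\ip{|z_i(a)|}{|m|}\bigr)\bigr\rfloor,\qquad a\in\G,
\]
take their values in a common set of $O_\theta(L)$ integers and are monotone on either side of $b$. There are at most $(|\G|+1)^{O_\theta(L)}=e^{O_\theta(L^2)}$ such functions. Pass to a largest subset of $T$ on which all $\ell_i$ equal one function $\ell$. Let $\Gamma'$ be the set of those $a\ne b$ at which $\ell$ differs from its value at the neighbouring grid point towards $b$. Then $|\Gamma'|=O_\theta(L)$. Put $\Gamma:=\Gamma_b\cup\Gamma'$. For $t=t(a)$ we have $\ell(a)=\ell(t)$ and $|z_i(a)|=|z_i(t)|+|v_i(a)-v_i(t)|$, which gives (iv).

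Finally apply Lemma~\ref{stabilize} with $q=L^8$ and $\lambda=\theta$ to the families $(z_i(t))$ for $t\in\Gamma'\setminus\Gamma_b$. The last two reductions lower $\log|T|$ by only $O_\theta(L^{10})$. Hence the families that were stable with $q=L^{11}$ remain stable with $q=L^8$ and with the same centres. This gives (i) and (ii). Altogether, $\log|T|\ge RL^{16}-O_\theta(RL^{15})\ge L^4$.
\end{proof}

To extract the pair we reweight by a high power of an inner product. Positivity of mixed moments was used to obtain simultaneous lower bounds on several inner products by \citet{B24}. The Cauchy--Schwarz step below is a weighted form of Lemma~4.3 of \citet{KLM24}.

\begin{lemma}\label{pair}
If $R$ is sufficiently large and $\log d\ge R(\log R)^{16}$, then $\gamma_d\le\frac14+2R^{-4}$.
\end{lemma}
\begin{proof}
Let $\bm U\sim C$ for an arbitrary $d$-copula $C$, and apply Lemma~\ref{structure}. For $t\in\Gamma$ and $a\in\G$ put
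\begin{gather*}
y_i:=v_i(b)-m,\qquad x_i(t):=z_i(t)-m_t,\qquad \Delta_i(a):=v_i(a)-v_i(t(a)),\\
\mu_t:=m+m_t,\qquad B_t:=\rho+\|m_t\|^2.
\end{gather*}
Then $v_i(t)=\mu_t+y_i+x_i(t)$. Also $\eps+\|m\|^2\le9B_t$, $\eps+\|m_t\|^2\le B_t$ and $\|\mu_t\|\le4\sqrt{B_t}$.

\emph{Step 1: two bounds in terms of $B_t$.} By (i) and (ii), $\|\bar v(T,t)-\mu_t\|=O(\theta\sqrt{B_t})$. Hence (iii) gives $\rho\le\eps+\|\mu_t\|^2+O(\theta B_t)$. Since $\|m_t\|^2\le2\|\mu_t\|^2+16\rho$, we obtain $B_t\le19(\eps+\|\mu_t\|^2)+O(\theta B_t)$. For small $\theta$ this means
\begin{equation}\label{mean}
\eps+\|\mu_t\|^2\ge B_t/20 .
\end{equation}
Each $z_i(t)$ has integral $t-b$, so (ii) implies $|t-b|\le2\sqrt{B_t}$. For $t=t(a)$, property (iv) and $\sqrt{B_t}\ge R^{-2}$ now yield
\begin{equation}\label{delta}
\|\Delta_i(a)\|^2=|a-t|\le3\sqrt{B_t}/R\le3RB_t .
\end{equation}

\emph{Step 2: typical pairs.} For $t\in\Gamma$ and $a\in\G$ with $t(a)=t$, consider the five numbers
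\begin{equation}\label{five}
\ip{y_i}{\mu_t},\quad\ip{x_i(t)}{\mu_t},\quad\ip{x_i(t)}{|m|},\quad\ip{\Delta_i(a)}{y_j},\quad\ip{x_i(t)}{x_j(t)}.
\end{equation}
Each has absolute value at most $40\theta B_t$, except with probability $e^{-L^4}$. For the first three this follows from \eqref{linear}, and for the last from Lemma~\ref{sift}. For the fourth, fix $i$ and apply \eqref{linear} to $j$: the factor $R^{-1/2}$ in (i) cancels the factor $R^{1/2}$ coming from \eqref{delta}.

Call $(i,j)$ \emph{typical} if $i\ne j$ and all these bounds hold for both $(i,j)$ and $(j,i)$. Then
\begin{equation}\label{atypical}
\Pr\bigl((i,j)\text{ is not typical}\bigr)\le(1+10|\G|)e^{-L^4}\le e^{-L^4/2}.
\end{equation}
Let $(i,j)$ be typical, $a\in\G$ and $t=t(a)$. The functions $z_i(t),z_j(t),\Delta_i(a),\Delta_j(a)$ are either all nonnegative or all nonpositive. Their mutual inner products are therefore nonnegative, and
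\[
\ip{v_i(a)}{v_j(a)}\ge\ip{v_i(t)}{v_j(t)}+\ip{\Delta_i(a)}{m+y_j}+\ip{m+y_i}{\Delta_j(a)}.
\]
We have $\ip{|z_i(t)|}{|m|}=|\ip{m_t+x_i(t)}{|m|}|=O(B_t)$, so (iv) gives $\ip{\Delta_i(a)}m=O(\theta B_t)$. The same holds for $j$. Expanding $\ip{v_i(t)}{v_j(t)}$ and using the bounds on \eqref{five}, we get
\[
\ip{v_i(a)}{v_j(a)}\ge\|\mu_t\|^2+\ip{y_i}{y_j}+\ip{x_i(t)}{y_j}+\ip{y_i}{x_j(t)}-O(\theta B_t).
\]
Put $Y:=\ip{y_i}{y_j}+\eps/50$. By \eqref{mean} and $B_t\ge\eps$, every typical pair satisfies, for small $\theta$,
\begin{equation}\label{key}
\eps+\ip{v_i(a)}{v_j(a)}\ge\frac{B_t}{50}+Y+\ip{x_i(t)}{y_j}+\ip{y_i}{x_j(t)}.
\end{equation}

\emph{Step 3: making $Y$ positive.} We have $Y=\ip{g_i}{g_j}$ for $g_i:=(y_i,\sqrt{\eps/50})\in H\oplus\mathbb R$, and $|Y|\le3$. By \eqref{tensor}, all moments $M_k:=\E Y^k$ are nonnegative and $M_2\ge M_1^2\ge(\eps/50)^2$. By the Cauchy--Schwarz inequality, the ratios $r_k:=M_{k+2}/M_k$ are nondecreasing along the even integers $k\ge0$. They lie in $[(\eps/50)^2,9]$. Fix an even $n\in[5L,5L+2]$. The ratios can double only $O(L)$ times, so there is a multiple $k=O(L^2)$ of $n$ with $r_{k+n}\le2r_k$. Put $s:=\sqrt{r_k}$.

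Let $\Pr^*$ be the distribution on pairs with density $Y^k/M_k$ with respect to $\Pr$, and let $\E^*$ be its expectation. This density is symmetric in $i,j$ and at most $(150/\eps)^k=e^{O(L^3)}$. By \eqref{atypical}, the pairs that are not typical have $\Pr^*$-probability at most $e^{-L^4/3}$. The choice of $k$ gives
\[
\E^*Y^2=s^2,\qquad\E^*Y^3\ge0,\qquad\E^*Y^4\le2s^4,\qquad\E^*Y^n\le(2s)^n.
\]
Using H\"older's inequality, we find
\[
\frac{s^3}2\le\frac12\E^*|Y|^3\le\E^*(Y^+)^3\le\frac{s^3}8+(2s^4)^{3/4}\,{\Pr}^*(Y\ge s/2)^{1/4}.
\]
Thus $\Pr^*(Y\ge s/2)\ge\frac18(\frac38)^4>\frac1{500}$.

\emph{Step 4: the mixed terms.} Identify $x_i(t)$ with $(x_i(t),0)\in H\oplus\mathbb R$. The Cauchy--Schwarz inequality in the tensor power gives
\[
\E^*\ip{x_i(t)}{y_j}^n=\frac{\bigl\langle\E\bigl[g_i^{\otimes k}\otimes x_i(t)^{\otimes n}\bigr],\,\E\bigl[g_j^{\otimes(k+n)}\bigr]\bigr\rangle}{M_k}
\le\Bigl(\E^*\ip{x_i(t)}{x_j(t)}^n\cdot\E^*Y^n\Bigr)^{1/2}.
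\]
Separating the typical pairs from the others, and using $(\theta B_t)^{-n}\le e^{O_\theta(L^2)}$, we obtain
\[
\E^*\ip{x_i(t)}{x_j(t)}^n\le(40\theta B_t)^n+4^ne^{-L^4/3}\le(50\theta B_t)^n .
\]
Hence $\E^*\ip{x_i(t)}{y_j}^n\le(10\sqrt{\theta B_ts})^n$. By Markov's inequality, each of the two mixed terms in \eqref{key} exceeds $30\sqrt{\theta B_ts}$ in absolute value with $\Pr^*$-probability at most $3^{-n}\le R^{-5}$.

For large $R$ we have $2|\G|R^{-5}+e^{-L^4/3}<\frac1{500}$. So there is a typical pair with $Y\ge s/2$ whose mixed terms obey this bound for all $t\in\Gamma$. For this pair and every $a\in\G$, inequality \eqref{key} gives
\[
\eps+\ip{v_i(a)}{v_j(a)}\ge\frac{B_t}{50}+\frac s2-60\sqrt{\theta B_ts}\ge\Bigl(\frac15-60\sqrt\theta\Bigr)\sqrt{B_ts}\ge0 .
\]
By \eqref{gram}, $\PP(U_i\le a<U_j)\le\frac14+\eps$ on $\G$. Rounding an arbitrary $a$ down to $\G$ lowers this probability by at most $\eps$, and the claim follows.
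\end{proof}

\subsection*{The construction}
The notation of the previous subsection is no longer in force. We use the distributional transform \citep[see][]{R09}. If $Z$ takes finitely many values and has distribution function $F$, and $\xi$ is uniform on $[0,1]$ and independent of $Z$, then
\[
U:=F(Z-)+\xi\,\bigl(F(Z)-F(Z-)\bigr)
\]
is uniform, and $\{U\le F(z)\}=\{Z\le z\}$ almost surely. Each application will use a new $\xi$, independent of everything else.

We first separate all pairs of variables. They are placed at the leaves of a binary tree, and the threshold for two leaves depends on the level at which their paths split.

\begin{lemma}\label{tree}
If $r\ge4$ is an integer and $2\le d\le2^r$, then $\gamma_d\ge\frac14+\frac1{4r^4}$.
\end{lemma}
\begin{proof}
It suffices to treat $d=2^r$. Put $w:=r^{-3}$ and $\eta:=1/r$. Give each binary word of length less than $r$ an independent label, equal to $0$, $1$ or $*$ with probabilities $w$, $w$ and $1-2w$. For $x\in\{0,1\}^r$ and $t\in[r]$, the \emph{$t$-th label of $x$} is the label of $(x_1,\dots,x_{t-1})$. If all labels of $x$ are $*$, put $f_x\equiv0$. Otherwise let the $t$-th label be the first one different from $*$, and for $s\in[r]$ put
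\[
f_x(s):=\begin{cases}
-1&\text{if this label is $x_t$ and $s\le t$,}\\
0&\text{if this label is $x_t$ and $s>t$,}\\
\eta&\text{if this label is $1-x_t$.}
\end{cases}
\]
The function $f_x$ is nondecreasing, and its law does not depend on $x$.

Take variables $\zeta_x$, uniform on $[-1,1]$ and independent of each other and of the labels. Put $\sigma_x(s):=1$ if $\zeta_x\le f_x(s)$, and $\sigma_x(s):=-1$ otherwise. Then $a_s:=\PP(\sigma_x(s)=1)$ does not depend on $x$. Let $Z_x$ be the first $s$ with $\sigma_x(s)=1$, or $r+1$ if there is none, and let $U_x$ be its distributional transform. Almost surely, $\{U_x\le a_s\}=\{\sigma_x(s)=1\}$. For $x\ne x'$ we therefore have
\begin{equation}\label{signs}
\PP(U_x\le a_s<U_{x'})=\frac{1-\EE[\sigma_x(s)\sigma_{x'}(s)]}4=\frac{1-\EE[f_x(s)f_{x'}(s)]}4 .
\end{equation}

Let $s$ be the first position at which $x$ and $x'$ differ. The two words share their first $s$ labels, and there are three possibilities.

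If the first label different from $*$ occurs at some $t<s$, then $f_x(s)f_{x'}(s)$ equals $\eta^2$ when that label is $1-x_t$, and $0$ otherwise. This contributes at most $(s-1)w\eta^2$ to the expectation.

If it occurs at $t=s$, then one factor is $-1$ and the other is $\eta$. This event has probability $2w(1-2w)^{s-1}\ge2w(1-2/r^2)$.

Given that all $s$ shared labels are $*$, the two factors are independent, and each has a mean of absolute value at most $(r-s)w$.

Adding up, we obtain
\[
\EE[f_x(s)f_{x'}(s)]\le\frac1{r^4}\Bigl(\frac{s-1}r-2+\frac4{r^2}+\frac{(r-s)^2}{r^2}\Bigr)\le\frac1{r^4}\Bigl(-1-\frac1r+\frac4{r^2}\Bigr)\le-\frac1{r^4},
\]
and \eqref{signs} completes the proof.
\end{proof}

A large value of $\gamma(C)$ does not by itself force any asymmetry, as the independence copula shows. We need the other coordinates to cut out the event $\{U_i\le a\}$. To this end we discretize the underlying randomness into $N$ atoms and let a whole class of coordinates mark each atom. The atoms get different probabilities, so that a permutation which mixes the classes is detected as well.

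\begin{lemma}\label{mark}
For all sufficiently large $d$ there is a $d$-copula $C^*$ with $\alpha(C^*)\ge\gamma_d-4d^{-1/18}$. Moreover, $\|C^*-C^*_\pi\|_\infty\ge1-4d^{-1/6}$ for all but at most $e^{-d}\,d!$ permutations $\pi$.
\end{lemma}
\begin{proof}
Choose a random vector $\bm Y$ with uniform components, and thresholds $a_{ij}$, such that $\PP(Y_i\le a_{ij}<Y_j)\ge\gamma_d$ for all $i\ne j$. Put
\[
N:=\lfloor d^{1/6}\rfloor,\qquad\kappa:=N^{-1/3},\qquad p_v:=\frac{2v}{N(N+1)}\quad(v\in[N]).
\]
Then $\sum_vp_v=1$ and $N^{-2}\le p_v\le2/N$. Let $V$ take the value $v$ with probability $p_v$.

Draw $\bm y^1,\dots,\bm y^N$ independently from the law of $\bm Y$. For a Borel set $A$, the inequality of \citet{H63} shows that $\sum_vp_v\mathbf 1_A(\bm y^v)$ differs from $\PP(\bm Y\in A)$ by more than $\kappa$ with probability at most
\[
2\exp\Bigl(-2\kappa^2\Big/\sum_vp_v^2\Bigr)\le2\exp(-N^{1/3}).
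\]
For large $d$ this is less than $1/(3d^2)$. We may therefore fix the points $\bm y^v$ so that the laws of $\bm y^V$ and $\bm Y$ differ by at most $\kappa$ on each of the sets
\[
\{y_i>a_{ij}\},\qquad\{y_j>a_{ij}\},\qquad\{y_i\le a_{ij}<y_j\}\qquad(i\ne j).
\]

Split $[d]$ into $N$ classes of sizes $\lfloor d/N\rfloor$ or $\lceil d/N\rceil$, and let $c(i)\in[N]$ be the class of $i$. Each class has at least $N^5$ elements. Let $\chi_1,\dots,\chi_d$ be Bernoulli variables with mean $2/N$, independent of each other and of $V$. Put
\[
Z_i:=\begin{cases}
3&\text{if }V=c(i),\\
2&\text{if }V\ne c(i)\text{ and }\chi_i=1,\\
y_i^V&\text{otherwise.}
\end{cases}
\]
Let $U_i$ be the distributional transform of $Z_i$, and let $C^*$ be the distribution function of $\bm U$. The $U_i$ are conditionally independent given $V$. Up to null sets, the events $E_i(t):=\{U_i>1-t\}$ satisfy
\begin{align}
&E_i(p_{c(i)})=\{V=c(i)\},\label{E1}\\
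&\PP\bigl(E_j(p_v)\mid V\bigr)\ge N^{-2}&&\text{if }v>c(j),\label{E2}\\
&\PP\bigl(E_l(1-a_{ij})\,\triangle\,\{y_l^V>a_{ij}\}\bigr)\le\kappa+8/N&&\text{for }l\in\{i,j\}.\label{E3}
\end{align}
Here \eqref{E1} is immediate. In \eqref{E2} the conditional probability is $1$ if $V=c(j)$. Otherwise it equals $(p_v-p_{c(j)})/(1-p_{c(j)})\ge p_1$, because $p_v-p_{c(j)}\le\frac2N(1-p_{c(j)})=\PP(Z_j=2)$. For \eqref{E3}, write $a=a_{ij}$. The event $\{Z_l>a\}$ differs from $\{y_l^V>a\}$ by a set of probability at most $4/N$. So its probability is within $\kappa+4/N$ of $1-a=\PP(E_l(1-a))$. Since one of $\{Z_l>a\}$ and $E_l(1-a)$ contains the other, \eqref{E3} follows.

Let $\pi\ne\mathrm{id}$ and $\varphi:=\pi^{-1}$. For $\bm u=(1-t_1,\dots,1-t_d)$ we have
\begin{equation}\label{unions}
C^*(\bm u)-C^*(\bm u_\pi)=\PP\Bigl(\bigcup_lE_{\varphi(l)}(t_l)\Bigr)-\PP\Bigl(\bigcup_lE_l(t_l)\Bigr).
\end{equation}
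We say that $l$ \emph{stays} if $c(\varphi(l))=c(l)$. In both cases below, every $t_l$ that is not specified is zero.

\emph{Case 1: at least $N^5/2$ indices do not stay.} The integers $c(\varphi(l))-c(l)$ sum to zero and are at least $-(N-1)$. So at least $N^4/2$ of them are negative. Hence some class $v$ contains a set $S$ of at least $N^3/2$ indices $l$ with $c(\varphi(l))<v$. Put $t_l:=p_v$ for $l\in S$. By \eqref{E1}, \eqref{E2} and conditional independence, the difference \eqref{unions} is at least
\[
1-(1-N^{-2})^{N^3/2}-p_v\ge1-3/N\ge1-4d^{-1/6}.
\]
For large $d$ this exceeds $\frac12\ge\gamma_d$.

\emph{Case 2: fewer than $N^5/2$ indices do not stay.} Pick $i$ with $j:=\varphi(i)\ne i$, and put $a:=a_{ij}$. Every class $v$ contains an index $l_v\ne i$ that stays. Put $t_i:=1-a$, and put $t_{l_v}:=p_v$ for each $v$ with $y_i^v>a$. By \eqref{E1}, these $l_v$ contribute the same event $A:=\{y_i^V>a\}$ to both unions in \eqref{unions}. By \eqref{E3} the difference is
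\begin{align*}
\PP\bigl(E_j(1-a)\setminus A\bigr)-\PP\bigl(E_i(1-a)\setminus A\bigr)&\ge\PP(y_i^V\le a<y_j^V)-2\kappa-16/N\\
&\ge\gamma_d-3\kappa-16/N.
\end{align*}
For large $d$ this is at least $\gamma_d-4d^{-1/18}$.

It remains to count the permutations in Case~2. For each of them at least $h:=\lceil d/2\rceil$ indices stay. Under a uniformly random permutation, $h$ given indices all stay with probability at most $\bigl(\lceil d/N\rceil/(d/2)\bigr)^h\le(4/N)^h$. So for large $d$ the proportion of permutations in Case~2 is at most $2^d(4/N)^{d/2}\le e^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (a), take $R:=\lfloor\log d/(\log\log d)^{16}\rfloor$. For large $d$ the assumptions of Lemma~\ref{pair} hold, and $2R^{-4}\le3(\log\log d)^{64}/(\log d)^4$. Lemma~\ref{transp} then provides the transposition.

For (b), apply Lemma~\ref{tree} with $r:=\lceil\log_2d\rceil$ and take $C^*$ from Lemma~\ref{mark}. We obtain
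\[
\alpha(C^*)\ge\frac14+\frac1{4r^4}-4d^{-1/18}=\frac14+\frac{(\log2)^4/4-o(1)}{(\log d)^4},
\]
and $(\log2)^4/4>\frac1{20}$. The second assertion of (b) is part of Lemma~\ref{mark}.
\end{proof}

\section{Additional Results}
The estimates for $\gamma_d$ also answer a question about bivariate margins alone. Let $M(u,v):=\min\{u,v\}$, and let $C_{ij}$ be the copula of $(U_i,U_j)$. Independent variables have $\|M-C_{ij}\|_\infty=\frac14$, so arbitrarily many variables can be pairwise this far from comonotonicity. For any larger distance their number is bounded.

\begin{corollary}
Let $n(\delta)$ be the largest $n$ for which some $n$-copula satisfies $\|M-C_{ij}\|_\infty\ge\frac14+\delta$ for all $i\ne j$. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\delta>0$,
\[
c_1\,\delta^{-1/4}\le\log n(\delta)\le c_2\,\delta^{-1/4}\bigl(\log(1/\delta)\bigr)^{16}.
\]
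\end{corollary}
\begin{proof}
With $a=\min\{u,v\}$ we have
\[
0\le M(u,v)-C_{ij}(u,v)\le a-C_{ij}(a,a)=\PP(U_i\le a<U_j).
\]
Hence $\|M-C_{ij}\|_\infty=\max_a\PP(U_i\le a<U_j)$. Now use Lemma~\ref{tree} with $r=\lfloor(4\delta)^{-1/4}\rfloor$ and Lemma~\ref{pair} with $R=\lceil(3/\delta)^{1/4}\rceil$.
\end{proof}

Since the upper bound in Theorem~\ref{main} comes from a transposition, one might expect a larger limit for longer cycles. The next result shows that this does not happen as long as the number of moved indices is fixed.

\begin{theorem}\label{types}
Let $k\ge2$ and $\delta>0$. If $d$ is sufficiently large in terms of $k$ and $\delta$, then for every $d$-copula $C$ there is a set $J$ of $k$ indices such that $\|C-C_\pi\|_\infty\le\frac14+\delta$ for every $\pi$ that fixes all indices outside $J$. Consequently, for each fixed $\sigma\in S_k\setminus\{\mathrm{id}\}$, regarded as an element of $S_d$,
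\[
\lim_{d\to\infty}\ \max_C\ \min_{\pi\text{ conjugate to }\sigma\text{ in }S_d}\|C-C_\pi\|_\infty=\frac14 .
\]
\end{theorem}
\begin{proof}
For a $k$-copula $D$ put
\[
\beta(D):=\max_{\pi\in S_k}\ \max_{\bm u\in[0,1]^k}\bigl(D(\bm u)-D(\bm u\wedge\bm u_\pi)\bigr),
\]
where $\wedge$ is the componentwise minimum. This is continuous in $D$. Let $C_J$ be the margin of $C$ on $J$. If $\pi\in S_d$ fixes all indices outside $J$, then $\bm u$ and $\bm u\wedge\bm u_\pi$ differ only in $J$, so
\[
C(\bm u)-C(\bm u_\pi)\le C(\bm u)-C(\bm u\wedge\bm u_\pi)\le\beta(C_J).
\]
Interchanging $\bm u$ and $\bm u_\pi$, we conclude that $\|C-C_\pi\|_\infty\le\beta(C_J)$.

Suppose the first assertion fails. Then there are copulas of arbitrarily large dimension all of whose $k$-dimensional margins have $\beta>\frac14+\delta$. We always list the indices of a margin in increasing order. By compactness, the copulas of a given dimension can be split into finitely many sets of diameter at most $1/n$. Ramsey's theorem therefore gives, for each $n\ge k$, an $n$-dimensional margin $D_n$ of one of our copulas such that any two margins of $D_n$ of equal dimension are within $1/n$ of each other.

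Along a subsequence, the margins of $D_n$ on $[l]$ converge for every $l$. The limits define an infinite sequence of uniform variables all of whose subsequences have the same law. By the theorem of Ryll-Nardzewski \citep[Theorem~1.1]{K05}, such a sequence is conditionally i.i.d., given a random distribution function $F$. Its $k$-dimensional margin $D$ has $\beta(D)\ge\frac14+\delta$ by continuity. On the other hand, $W:=\prod_{i=1}^kF(u_i)$ satisfies
\[
\prod_{i=1}^kF(u_i\wedge u_{\pi(i)})\ge\prod_{i=1}^kF(u_i)F(u_{\pi(i)})=W^2 .
\]
Hence $D(\bm u)-D(\bm u\wedge\bm u_\pi)\le\EE[W-W^2]\le\frac14$, a contradiction.

Some conjugate of $\sigma$ fixes all indices outside $J$, which gives the upper bound for the limit. The lower bound follows from Theorem~\ref{main}(b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balister et~al.(2024)]{B24}
Balister, P., Bollob\'as, B., Campos, M., Griffiths, S., Hurley, E., Morris, R., Sahasrabudhe, J. and Tiba, M. (2024). Upper bounds for multicolour Ramsey numbers. arXiv:2410.17197.

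\bibitem[Durante et~al.(2010)]{DKSU10}
Durante, F., Klement, E.~P., Sempi, C. and \'Ubeda-Flores, M. (2010). Measures of non-exchangeability for bivariate random vectors. \emph{Statist. Papers} 51, 687--699.

\bibitem[Erd\H{o}s and R\'enyi(1963)]{ER63}
Erd\H{o}s, P. and R\'enyi, A. (1963). Asymmetric graphs. \emph{Acta Math. Acad. Sci. Hungar.} 14, 295--315.

\bibitem[Griessenberger and Trutschnig(2022)]{GT22}
Griessenberger, F. and Trutschnig, W. (2022). Maximal asymmetry of bivariate copulas and consequences to measures of dependence. \emph{Depend. Model.} 10, doi:10.1515/demo-2022-0115.

\bibitem[Harder and Stadtm\"uller(2014)]{HS14}
Harder, M. and Stadtm\"uller, U. (2014). Maximal non-exchangeability in dimension $d$. \emph{J. Multivariate Anal.} 124, 31--41. Numbering as in arXiv:1311.5832.

\bibitem[Harder and Stadtm\"uller(2017)]{HS17}
Harder, M. and Stadtm\"uller, U. (2017). Testing exchangeability of copulas in arbitrary dimension. \emph{J. Nonparametr. Stat.} 29, 40--60.

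\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kallenberg(2005)]{K05}
Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer, New York.

\bibitem[Kelley et~al.(2024)]{KLM24}
Kelley, Z., Lovett, S. and Meka, R. (2024). Explicit separations between randomized and deterministic Number-on-Forehead communication. arXiv:2308.12451.

\bibitem[Kelley and Meka(2023)]{KM23}
Kelley, Z. and Meka, R. (2023). Strong bounds for 3-progressions. arXiv:2302.05537.

\bibitem[Klement and Mesiar(2006)]{KM06}
Klement, E.~P. and Mesiar, R. (2006). How non-symmetric can a copula be? \emph{Comment. Math. Univ. Carolin.} 47, 141--148.

\bibitem[Kokol Bukov\v{s}ek et~al.(2026a)]{KKMO26}
Kokol Bukov\v{s}ek, D., Ko\v{s}ir, T., Moj\v{s}kerc, B. and Omladi\v{c}, M. (2026a). The relation between non-exchangeability and radial asymmetry of copulas. arXiv:2610.16631.

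\bibitem[Kokol Bukov\v{s}ek et~al.(2026b)]{KST26}
Kokol Bukov\v{s}ek, D., Stopar, N. and Trutschnig, W. (2026b). How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence? arXiv:2608.18286.

\bibitem[Nelsen(2007)]{N07}
Nelsen, R.~B. (2007). Extremes of nonexchangeability. \emph{Statist. Papers} 48, 329--336.

\bibitem[R\"uschendorf(2009)]{R09}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 3921--3927.

\end{thebibliography}
\end{document}
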